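# A Short Convergence Proof for Riemann Weakest Pre-Expectations

Claude

*Autonomous unpublished manuscript*

### From Riemann to Lebesgue by Fatou's Lemma

**Abstract.** We give a new proof of the convergence theorem of Batz, Katoen, Randone, and Winkler for probabilistic programs with (i) loops, (ii) continuous uniform sampling, and (iii) conditioning. The theorem assumes a *Riemann-suitable* setting and a measurable post-expectation. It recovers the weakest pre-expectation from lower Riemann sums and finite loop unrollings. For 1-bounded post-expectations, it recovers the liberal variant from upper sums. We equip the state space with a notion of convergence under which guards and assignments are continuous and sampling is almost surely continuous. Apart from an elementary soundness check, the proof is then a single induction on the program, in which sampling is handled by Fatou's lemma. Under the same assumptions, we obtain pointwise limits whenever grid size and unrolling depth both tend to infinity.

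## 1 Introduction

Probabilistic programs flip coins, draw random numbers, and discard runs that contradict an observation. Their expected outcomes are described by the *weakest pre-expectation calculus* [9, 11, 15]. For a program $C$ and a non-negative function $f$ of the final state, $\mathsf{wp}[\![C]\!](f)$ sends each initial state to the expected final value of $f$, with discarded and diverging runs counting as $0$. The *liberal* variant $\mathsf{wlp}$ counts diverging runs as $1$.

***Guaranteed Bounds via Riemann Sums.*** Continuous sampling brings Lebesgue integrals into this calculus. Batz, Katoen, Randone, and Winkler [1] replace them by lower or upper sums over $N$ equal cells, which yields transformers $\underline{\mathsf{wp}}^N$ and $\overline{\mathsf{wlp}}^N$. Write $C^n$ for $C$ with its loops unrolled to depth $n$. Their convergence theorem [1, Theorem 7.6] says that

$$\sup_{n\ge1}\ \underline{\mathsf{wp}}^n[\![C^n]\!](f)=\mathsf{wp}[\![C]\!](f)\qquad\text{and}\qquad\inf_{n\ge1}\ \overline{\mathsf{wlp}}^n[\![C^n]\!](g)=\mathsf{wlp}[\![C]\!](g)\tag{†}$$

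for measurable $f$ and $g\le1$ in any Riemann-suitable setting (Definition 6.1).

***Problem Statement.*** Equation (†) combines a limit for each sampling instruction with a limit for each loop. The original proof, the only one we know of, takes these limits separately and then merges them. We want to prove (†), under the same assumptions, without this detour.

***Approach.*** We strengthen the induction hypothesis:

> *Evaluate the $n$-th approximation at a state $\sigma_n$ that moves with $n$, and call $\sigma_n$ convergent if countably many test functions, read off from the program, converge along it.*

A Riemann sum perturbs each sample within its cell. The moving state absorbs these perturbations.

***Contributions.***

- **A short proof.** We prove both halves of (†) for all Riemann-suitable settings, including programs with nested loops and conditioning. Beyond the standard semantics, we use two textbook facts about integration.
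- **Limits along arbitrary schedules.** Under the same assumptions, the supremum and infimum in (†) are pointwise limits, and grid size and depth may tend to infinity at unrelated rates.

***Paper Structure.*** Section 2 compares the two proofs. Sections 3 to 5 supply the background, the semantics, and the approximations. Section 6 presents the convergence argument, and Section 7 recalls its consequence for complexity. Sections 8 and 9 discuss related work and conclude. Appendix A contains the remaining proofs in full.

## 2 A Bird's Eye View

### 2.1 Comparison to the Original Proof

Once the semantics is in place, the proof in [1] uses five inductions over programs. They establish

1. monotonicity of the approximations in the post-expectation,
2. their soundness,
3. their monotonicity along dyadic grids,
4. convergence for loop-free programs, together with closure of the suitable class under the approximations, and
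5. monotonicity and convergence of unrollings.

A diagonal lemma for monotone double sequences is applied within (4), within (5), and once more to combine them.

We keep a short soundness check (Lemma 5.1). Everything else is replaced by one sandwich inequality (Lemma 6.3) and one induction (Lemma 6.4). We never compare two grids or diagonalize a double sequence, and loop-free programs need no separate treatment. The intermediate approximations need not lie in the suitable class, or even be measurable.

### 2.2 Limitations and Assumptions

Convergence is pointwise, and we give no rate. Like (†), our result concerns *lower* approximations of $\mathsf{wp}$ and *upper* approximations of $\mathsf{wlp}$ only.

### 2.3 Why the State Has to Move

In $C_1;C_2$, the sums for $C_1$ are applied to a function that already depends on the grid. Pointwise convergence of that function is too weak an induction hypothesis. To see this, choose pairwise disjoint finite sets $Z_n\subseteq[0,1]$ such that $Z_n$ meets all $n$ cells of the $n$-th grid. The indicator $u_n$ of the complement of $Z_n$ tends to $1$ everywhere, yet its $n$-th lower sum is $0$.

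One can exclude this behavior by requiring $\liminf_n u_n(\sigma_n)\ge u(\sigma)$ whenever $\sigma_n$ converges to $\sigma$. With Euclidean convergence, this asks too much: it fails for $u_n=u=[x^2+y^2\le1]$ on the unit circle. We therefore use a notion of convergence that forces $\sigma_n$ to end up on the same side of each guard as $\sigma$.

## 3 Preliminaries

We compute in $[0,\infty]$ with $0\cdot\infty=0$. The indicator of a predicate $\varphi$ is $[\varphi]$. Functions are compared pointwise, *measurable* means Borel measurable, and *almost every* refers to Lebesgue measure.

**Theorem 3.1 (Lebesgue's criterion [13, Theorem 11.33]).** *A bounded function on $[0,1]$ is Riemann-integrable if and only if it is continuous at almost every point.*

**Theorem 3.2 (Fatou's lemma [13, Theorem 11.31]).** *Measurable functions $s_n\colon[0,1]\to[0,\infty]$ satisfy $\liminf_n\int s_n\ge\int\liminf_n s_n$.*

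If all $s_n\le1$, applying this to $1-s_n$ gives the *reverse* inequality $\limsup_n\int s_n\le\int\limsup_n s_n$.

## 4 Weakest Pre-Expectations for Probabilistic Programs

Fix a finite set $V$ of variables. A *state* is an element $\sigma\in\mathbb R_{\ge0}^V$, and $\sigma[x\mapsto\xi]$ is $\sigma$ with $x$ set to $\xi$. *Expressions* $E$ and *guards* $\varphi$ are measurable maps from states to $\mathbb R_{\ge0}$ and to truth values, respectively.

An *expectation* is any function $u$ from states to $[0,\infty]$. For an interval $J$ we write

$$u[x/E](\sigma)=u(\sigma[x\mapsto E(\sigma)]),\qquad\big(\inf\nolimits_{x\in J}u\big)(\sigma)=\inf_{\xi\in J}u(\sigma[x\mapsto\xi]),$$

and define $\sup_{x\in J}u$ likewise.

The table lists the program constructs and their semantics [1, 15]. Here $\mathcal T\in\{\mathsf{wp},\mathsf{wlp}\}$, $p\in[0,1]\cap\mathbb Q$, and $u$ is measurable. For $\mathsf{wlp}$ we require $u\le1$.

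| $C$ | $\mathcal T[\![C]\!](u)$ |
|---|---|
| $\mathtt{skip}$ | $u$ |
| $\mathtt{diverge}$ | $0$ for $\mathsf{wp}$, and $1$ for $\mathsf{wlp}$ |
| $x:=E$ | $u[x/E]$ |
| $x:\approx\mathtt{unif}_{[0,1]}$ | $\sigma\mapsto\int_0^1u(\sigma[x\mapsto\xi])\,d\xi$ (Lebesgue integral) |
| $\mathtt{observe}(\varphi)$ | $[\varphi]\cdot u$ |
| $\mathtt{if}(\varphi)\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[\varphi]\cdot\mathcal T[\![C_1]\!](u)+[\neg\varphi]\cdot\mathcal T[\![C_2]\!](u)$ |
| $\{C_1\}[p]\{C_2\}$ | $p\cdot\mathcal T[\![C_1]\!](u)+(1-p)\cdot\mathcal T[\![C_2]\!](u)$ |
| $C_1;C_2$ | $\mathcal T[\![C_1]\!](\mathcal T[\![C_2]\!](u))$ |
| $\mathtt{while}(\varphi)\{B\}$ | $\sup_k\Phi^k(0)$ for $\mathsf{wp}$, and $\inf_k\Phi^k(1)$ for $\mathsf{wlp}$ |

In the last row, $\Phi(Y)=[\varphi]\cdot\mathcal T[\![B]\!](Y)+[\neg\varphi]\cdot u$.

*Remark 1 (Fixed Points).* The last row is Kleene's description of the least and greatest fixed points of $\Phi$. It applies for the usual reason. By induction on $C$, the map $\mathsf{wp}[\![C]\!]$ preserves measurability and suprema of increasing sequences: use Tonelli's theorem and monotone convergence for sampling, and exchange two suprema for loops. The same holds for $\mathsf{wlp}$ and infima of decreasing 1-bounded sequences.

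## 5 Approximate Riemann Weakest Pre-Expectations

The definitions in this section are from [1]. For $N\ge1$ and loop-free programs, $\underline{\mathsf{wp}}^N$ follows the rules for $\mathsf{wp}$, except that

$$\underline{\mathsf{wp}}^N[\![x:\approx\mathtt{unif}_{[0,1]}]\!](u)=\frac1N\sum_{i=0}^{N-1}\ \inf\nolimits_{x\in[\frac iN,\frac{i+1}N]}u .$$

The transformer $\overline{\mathsf{wlp}}^N$ arises from $\mathsf{wlp}$ in the same way, with $\sup$ in place of $\inf$. It maps 1-bounded expectations to 1-bounded expectations. Neither transformer needs a measurable argument.

The *unrolling* $C^\ell$ is a loop-free program. Unrolling fixes atomic programs and distributes over sequencing and both kinds of choice. For $W=\mathtt{while}(\varphi)\{B\}$,

$$W^0=\mathtt{diverge},\qquad W^{\ell+1}=\mathtt{if}(\varphi)\{B^\ell;W^\ell\}\,\mathtt{else}\,\{\mathtt{skip}\}.$$

The next lemma is the easy direction of (†). It is known from [1], and we reprove it in Appendix A.1.

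**Lemma 5.1 (Soundness).** *Let $C$ be a program, $N\ge1$, and $\ell\ge0$. Let $u,v$ be expectations with $v$ measurable.*

1. *If $u\le v$, then $\underline{\mathsf{wp}}^N[\![C^\ell]\!](u)\le\mathsf{wp}[\![C]\!](v)$.*
2. *If $1\ge u\ge v$, then $\overline{\mathsf{wlp}}^N[\![C^\ell]\!](u)\ge\mathsf{wlp}[\![C]\!](v)$.*

## 6 Convergence of the Riemann Weakest Pre-Expectations

A function on states is *locally bounded* if it is bounded on every compact set.

**Definition 6.1 (Riemann-suitable [1]).** Let $\mathcal E$ be a class of locally bounded expressions, $\mathcal G$ a class of guards, and $\mathcal F$ a class of locally bounded expectations containing $0$ and $1$. The triple is *Riemann-suitable* if $\xi\mapsto h(\sigma[x\mapsto\xi])$ is Riemann-integrable on $[0,1]$ for all $h\in\mathcal F$, $\sigma$, and $x$, and if for all $h,h'\in\mathcal F$ and $x\in V$ the class $\mathcal F$ contains

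- (i) $\inf_{x\in J}h$ and $\sup_{x\in J}h$, for closed intervals $J\subseteq[0,1]$;
- (ii) $h[x/E]$, for $E\in\mathcal E$;
- (iii) $p\cdot h+(1-p)\cdot h'$, for $p\in[0,1]\cap\mathbb Q$;
- (iv) $[\varphi]\cdot h+[\neg\varphi]\cdot h'$, for $\varphi\in\mathcal G$. △

**Theorem 6.2 (Convergence).** *Let $(\mathcal E,\mathcal G,\mathcal F)$ be Riemann-suitable, and let $C$ be a program with expressions in $\mathcal E$ and guards in $\mathcal G$. Let $f,g\in\mathcal F$ be measurable, with $g\le1$. Then (†) holds. Moreover, for all integer sequences $N_n\ge1$ and $\ell_n\ge0$ tending to infinity, we have pointwise*

$$\lim_n\ \underline{\mathsf{wp}}^{N_n}[\![C^{\ell_n}]\!](f)=\mathsf{wp}[\![C]\!](f)\qquad\text{and}\qquad\lim_n\ \overline{\mathsf{wlp}}^{N_n}[\![C^{\ell_n}]\!](g)=\mathsf{wlp}[\![C]\!](g).$$

We fix such $C$, $f$, $g$, and $(N_n)$ for the rest of this section.

### 6.1 Convergence of States

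Let $\mathcal H$ be the smallest set of expectations that contains $f$, $g$, and $[\varphi]$ for each guard $\varphi$ in $C$, and is closed under

- $h\mapsto h[x/E]$, for each assignment $x:=E$ in $C$, and
- $h\mapsto\inf_{x\in J}h$ and $h\mapsto\sup_{x\in J}h$, for $x\in V$ and closed intervals $J\subseteq[0,1]$ with rational endpoints.

There are finitely many generators and countably many operations, so $\mathcal H$ is countable. By (iv), (ii), and (i), we have $\mathcal H\subseteq\mathcal F$. Define

$$\sigma_n\to_{\mathcal H}\sigma\qquad\text{iff}\qquad h(\sigma_n)\to h(\sigma)\ \text{ for all }h\in\mathcal H .$$

The basic steps of $C$ respect this convergence.

**Lemma 6.3 (Continuity of Program Steps).** *Suppose that $\sigma_n\to_{\mathcal H}\sigma$.*

- *(a) For each guard $\varphi$ in $C$, we have $\varphi(\sigma_n)=\varphi(\sigma)$ for all large $n$.*
- *(b) For each assignment $x:=E$ in $C$, we have $\sigma_n[x\mapsto E(\sigma_n)]\to_{\mathcal H}\sigma[x\mapsto E(\sigma)]$.*
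- *(c) For each $x\in V$, almost every $\xi\in(0,1)$ has the following property: whenever $\xi_n\to\xi$ in $[0,1]$, we have $\sigma_n[x\mapsto\xi_n]\to_{\mathcal H}\sigma[x\mapsto\xi]$.*

Part (c) is the only place where Riemann-integrability enters. Its proof squeezes $h(\sigma_n[x\mapsto\xi_n])$ between the test functions $\inf_{x\in J}h$ and $\sup_{x\in J}h$, for a short interval $J$ around $\xi$ (Appendix A.2).

### 6.2 Convergence of Expectations

For a sequence of expectations $u_n$ and an expectation $u$, write

$$\begin{aligned}u_n\gtrsim u&\qquad\text{iff}\qquad\liminf_n u_n(\sigma_n)\ge u(\sigma)\ \text{ whenever }\sigma_n\to_{\mathcal H}\sigma,\\ u_n\lesssim u&\qquad\text{iff}\qquad\limsup_n u_n(\sigma_n)\le u(\sigma)\ \text{ whenever }\sigma_n\to_{\mathcal H}\sigma.\end{aligned}$$

Unlike pointwise convergence, these relations pass through every program construct (Appendix A.3).

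**Lemma 6.4 (Fatou's Lemma for Programs).** *Let $D$ be a subprogram of $C$, and let $\ell_n\to\infty$. Let $u_n$ be arbitrary expectations and $u$ a measurable one.*

1. *If $u_n\gtrsim u$, then $\underline{\mathsf{wp}}^{N_n}[\![D^{\ell_n}]\!](u_n)\gtrsim\mathsf{wp}[\![D]\!](u)$.*
2. *If $u_n\lesssim u$ and $u_n,u\le1$, then $\overline{\mathsf{wlp}}^{N_n}[\![D^{\ell_n}]\!](u_n)\lesssim\mathsf{wlp}[\![D]\!](u)$.*

*Proof of Theorem 6.2.* Since $f\in\mathcal H$, the constant sequence $u_n=f$ satisfies $u_n\gtrsim f$. Apply Lemma 6.4(1) with $D=C$, and evaluate along a constant sequence of states $\sigma_n=\sigma$:

$$\liminf_n\ \underline{\mathsf{wp}}^{N_n}[\![C^{\ell_n}]\!](f)(\sigma)\ \ge\ \mathsf{wp}[\![C]\!](f)(\sigma).$$

By Lemma 5.1(1), no term on the left exceeds the right-hand side. The right-hand side is therefore both the limit and the supremum of the sequence. In the same way, the second parts of the two lemmas show that $\mathsf{wlp}[\![C]\!](g)(\sigma)$ is both the limit and the infimum of its approximations. Taking $N_n=\ell_n=n$ gives (†). ∎

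*Remark 2 (Unused Assumptions).* The proof does not use condition (iii), and it uses (i) only for rational endpoints.

## 7 Complexity of Verification

Batz et al. derive a complexity result from (†). For completeness we repeat their derivation in Appendix A.4, with no claim of novelty.

*Terms* are built from variables and non-negative rationals by addition, multiplication, and truncated subtraction. A program is *polynomial* if its expressions are terms and its guards are Boolean combinations of comparisons of terms. *Syntactic expectations* are built from terms by sums, multiplication with non-negative rationals or indicators of such guards, and infima and suprema over compact intervals with non-negative rational endpoints.

**Corollary 7.1 ([1]).** *Let $|V|\ge3$. Given a polynomial program $C$ and syntactic expectations $f,g$, deciding $\mathsf{wp}[\![C]\!](f)\le g$ is $\mathsf{coRE}$-complete. So is deciding $g\le\mathsf{wlp}[\![C]\!](f)$ for 1-bounded $f,g$.*

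## 8 Related Work

*Integral Approximation.* The Riemann transformers, Riemann-suitability, and equation (†) are due to Batz et al. [1]. Earlier, Beutner and Ong [2] and Beutner, Ong, and Zaiser [3] proved completeness results for interval-based trace semantics of functional programs, under regularity assumptions on the primitive operations. Zaiser, Murawski, and Ong [18] prove convergence of unrolling-based bounds for discrete programs. Wu et al. [17] study a type-directed discretization of continuous programs.

*Fatou's Lemma with Moving Arguments.* The relation $\gtrsim$ is the lower-limit half of epi-convergence. Fatou inequalities with moving arguments appear in the work of Serfozo [14], and Langen [10] uses convergence along moving states to approximate dynamic programs. Our sampling case is an elementary relative of the parametric Fatou lemma of Feinberg, Kasyanov, and Royset [6, Theorem 3.3]. We prove it directly.

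*Changing the Topology.* Making countably many given functions continuous by changing the topology is a standard device of descriptive set theory [8, Section 13]. Dahlqvist, Silva, and Smith [5] refine topologies to make comparisons in probabilistic programs continuous. Our addition is the observation that closure under interval infima and suprema keeps sampling almost surely continuous after such a change (Lemma 6.3(c)), and that this suffices for (†).

## 9 Conclusion

In a Riemann-suitable setting, a program and its post-expectation determine a notion of convergence for which every program step is continuous, almost surely in the case of sampling. For measurable post-expectations, the convergence theorem of [1] then follows from Fatou's lemma by structural induction. Finding rates of convergence for restricted classes of programs is a natural next question.

## References

1. K. Batz, J.-P. Katoen, F. Randone, T. Winkler. Foundations for deductive verification of continuous probabilistic programs: From Lebesgue to Riemann and back. *Proc. ACM Program. Lang.* 9 (OOPSLA1), Article 95, 2025. arXiv:2502.19388.
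2. R. Beutner, L. Ong. On probabilistic termination of functional programs with continuous distributions. *PLDI*, 2021.
3. R. Beutner, L. Ong, F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. *PLDI*, 2022. arXiv:2204.02948.
4. M. Coste. *An Introduction to Semialgebraic Geometry.* Lecture notes, 2000.
5. F. Dahlqvist, A. Silva, W. Smith. Deterministic stream-sampling for probabilistic programming: semantics and verification. *LICS*, 2023. arXiv:2304.13504.
6. E. A. Feinberg, P. O. Kasyanov, J. O. Royset. Epi-convergence of expectation functions under varying measures and integrands. arXiv:2208.03805, 2022.
7. B. L. Kaminski, J.-P. Katoen. On the hardness of almost-sure termination. *MFCS*, 2015.
8. A. S. Kechris. *Classical Descriptive Set Theory.* Springer, 1995.
9. D. Kozen. A probabilistic PDL. *STOC*, 1983.
10. H.-J. Langen. Convergence of dynamic programming models. *Math. Oper. Res.* 6, 1981.
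11. A. McIver, C. Morgan. *Abstraction, Refinement and Proof for Probabilistic Systems.* Springer, 2005.
12. M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.
13. W. Rudin. *Principles of Mathematical Analysis*, 3rd ed. McGraw-Hill, 1976.
14. R. Serfozo. Convergence of Lebesgue integrals with varying measures. *Sankhyā Ser. A* 44, 1982.
15. M. Szymczak, J.-P. Katoen. Weakest preexpectation semantics for Bayesian inference. *SETSS*, 2019.
16. A. Tarski. *A Decision Method for Elementary Algebra and Geometry.* University of California Press, 1951.
17. K. Wu, J. Jacobs, K. Batz, A. Silva. Type-directed discretization of probabilistic programs. arXiv:2608.16093, 2026.
18. F. Zaiser, A. S. Murawski, C.-H. L. Ong. Guaranteed bounds on posterior distributions of discrete probabilistic programs with loops. arXiv:2411.10393, 2024.

## Appendix A: Proofs

### A.1 Proof of Lemma 5.1

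We prove (1) for all $u,v$ by induction on $\ell$ and, for fixed $\ell$, on the structure of $C$.

*The atomic cases.* For sampling, $(\inf_{x\in J}u)(\sigma)\le v(\sigma[x\mapsto\xi])$ for every cell $J$ and every $\xi\in J$. Integrate over $J$ and sum over the cells. For the other atoms, both transformers follow the same monotone rule.

*The cases of choice and sequencing.* For a choice, apply the induction hypothesis to both branches. For $C_1;C_2$, apply it to $C_2$, and then to $C_1$ with the resulting pair of expectations.

*The case $C=\mathtt{while}(\varphi)\{B\}$.* For $\ell=0$ the left-hand side is $0$. Otherwise $C^\ell=D^{\ell-1}$, where $D=\mathtt{if}(\varphi)\{B;C\}\,\mathtt{else}\,\{\mathtt{skip}\}$. The fixed point equation gives $\mathsf{wp}[\![D]\!]=\mathsf{wp}[\![C]\!]$, so the hypothesis for $\ell-1$ applies.

For (2), reverse the inequalities and replace $\inf$ by $\sup$. A loop unrolled to depth $0$ now has value $1$. ∎

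### A.2 Proof of Lemma 6.3

(a) The function $[\varphi]$ lies in $\mathcal H$ and takes only the values $0$ and $1$.

(b) For $h\in\mathcal H$, we need $h[x/E](\sigma_n)\to h[x/E](\sigma)$. This holds because $h[x/E]\in\mathcal H$.

(c) The set $\mathcal H\subseteq\mathcal F$ is countable. By Theorem 3.1, almost every $\xi\in(0,1)$ is therefore a continuity point of $\eta\mapsto h(\sigma[x\mapsto\eta])$ for all $h\in\mathcal H$ at once. Fix such a $\xi$, a sequence $\xi_n\to\xi$, a function $h\in\mathcal H$, and $\varepsilon>0$.

Choose a closed interval $J\subseteq[0,1]$ with rational endpoints and $\xi$ in its interior, such that $h(\sigma[x\mapsto\eta])$ is within $\varepsilon$ of $h(\sigma[x\mapsto\xi])$ for all $\eta\in J$. For large $n$ we have $\xi_n\in J$, and hence

$$\big(\inf\nolimits_{x\in J}h\big)(\sigma_n)\ \le\ h(\sigma_n[x\mapsto\xi_n])\ \le\ \big(\sup\nolimits_{x\in J}h\big)(\sigma_n).$$

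The two outer functions lie in $\mathcal H$, so the outer terms converge to their values at $\sigma$. Both values are within $\varepsilon$ of $h(\sigma[x\mapsto\xi])$. As $\varepsilon$ was arbitrary, the middle term converges to $h(\sigma[x\mapsto\xi])$. ∎

### A.3 Proof of Lemma 6.4

We prove (1) by induction on $D$, simultaneously for all $(\ell_n)$, $(u_n)$, and $u$. If $a$ is a constant in $[0,1]$ or the indicator of a guard in $C$, then

$$v_n\gtrsim v\ \text{ and }\ w_n\gtrsim w\qquad\text{imply}\qquad a\,v_n+(1-a)\,w_n\ \gtrsim\ a\,v+(1-a)\,w.\tag{$*$}$$

Indeed, if $\sigma_n\to_{\mathcal H}\sigma$, then $a(\sigma_n)=a(\sigma)$ for large $n$ by Lemma 6.3(a), and $\liminf$ is superadditive.

*The cases $\mathtt{skip}$ and $\mathtt{diverge}$.* The claims are $u_n\gtrsim u$ and $0\gtrsim0$.

*The cases of $\mathtt{observe}$ and choice.* For an observation, apply $(*)$ to $u_n\gtrsim u$ and $0\gtrsim0$. For either kind of choice, apply $(*)$ to the induction hypotheses for the branches.

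*The case $D=(x:=E)$.* Evaluate $u_n\gtrsim u$ along the convergent sequence of states in Lemma 6.3(b).

*The case $D=D_1;D_2$.* The conclusion of the induction hypothesis for $D_2$ is the premise of the one for $D_1$.

*The case $D=(x:\approx\mathtt{unif}_{[0,1]})$.* Let $\sigma_n\to_{\mathcal H}\sigma$. For $\xi\in[0,1)$, let $I_n(\xi)$ be the cell $[\frac i{N_n},\frac{i+1}{N_n}]$ with $i=\lfloor N_n\xi\rfloor$, and put

$$s_n(\xi)=\inf_{\eta\in I_n(\xi)}u_n(\sigma_n[x\mapsto\eta]).$$

This is a step function, and its integral is $\underline{\mathsf{wp}}^{N_n}[\![D]\!](u_n)(\sigma_n)$.

Fix $\xi$ as in Lemma 6.3(c). Choose $\xi_n\in I_n(\xi)$ with $u_n(\sigma_n[x\mapsto\xi_n])\le s_n(\xi)+1/n$. Since $|\xi_n-\xi|\le1/N_n\to0$, we have $\sigma_n[x\mapsto\xi_n]\to_{\mathcal H}\sigma[x\mapsto\xi]$. Thus $u_n\gtrsim u$ gives

$$\liminf_n s_n(\xi)\ \ge\ \liminf_n u_n(\sigma_n[x\mapsto\xi_n])\ \ge\ u(\sigma[x\mapsto\xi]).$$

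This holds for almost every $\xi$, so Fatou's lemma yields

$$\liminf_n\int_0^1s_n(\xi)\,d\xi\ \ge\ \int_0^1u(\sigma[x\mapsto\xi])\,d\xi\ =\ \mathsf{wp}[\![D]\!](u)(\sigma).$$

*The case $D=\mathtt{while}(\varphi)\{B\}$.* Let $\Phi(Y)=[\varphi]\cdot\mathsf{wp}[\![B]\!](Y)+[\neg\varphi]\cdot u$. Since $\mathsf{wp}[\![D]\!](u)$ is the pointwise supremum of the $\Phi^k(0)$, it suffices to show for each $k$ that

$$\underline{\mathsf{wp}}^{N_n}[\![D^{\ell_n}]\!](u_n)\ \gtrsim\ \Phi^k(0)\qquad\text{for all sequences }\ell_n\to\infty .$$

For $k=0$ this holds because expectations are non-negative. Assume it for $k$, and put $m_n=\max(\ell_n-1,0)$. Then $m_n\to\infty$, so $v_n=\underline{\mathsf{wp}}^{N_n}[\![D^{m_n}]\!](u_n)$ satisfies $v_n\gtrsim\Phi^k(0)$. For all large $n$, the definition of unrolling gives

$$\underline{\mathsf{wp}}^{N_n}[\![D^{\ell_n}]\!](u_n)=[\varphi]\cdot\underline{\mathsf{wp}}^{N_n}[\![B^{m_n}]\!](v_n)+[\neg\varphi]\cdot u_n .$$

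By the structural induction hypothesis for $B$ and by $(*)$, this sequence is

$$\gtrsim\ [\varphi]\cdot\mathsf{wp}[\![B]\!](\Phi^k(0))+[\neg\varphi]\cdot u\ =\ \Phi^{k+1}(0).$$

This proves (1).

*Part (2).* Repeat the argument with the order on values reversed. Lemma 6.3 is used unchanged, and all values now lie in $[0,1]$. The changes are as follows.

- Rule $(*)$ holds for $\lesssim$ because $\limsup$ is subadditive. The claim for $\mathtt{diverge}$ is $1\lesssim1$, and an observation uses $0\lesssim0$.
- For sampling, let $s_n(\xi)$ be the supremum over $I_n(\xi)$, choose $\xi_n$ attaining it up to $1/n$, and use the reverse Fatou inequality.
- For loops, compare with $\Phi^k(1)$, whose infimum is $\mathsf{wlp}[\![D]\!](u)$. The case $k=0$ holds because all values are at most $1$. ∎

### A.4 Proof of Corollary 7.1

We use three classical facts [4, 16]:

- Sets definable in first-order real arithmetic are semi-algebraic, and hence Borel.
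- Truth of sentences in this theory is decidable.
- A semi-algebraic function of one variable has finitely many discontinuities.

*Membership.* Let $\mathcal F$ be the class of non-negative, locally bounded, semi-algebraic functions on states. The operations in Definition 6.1, for the terms and guards of Section 7, preserve definability and local boundedness. So do the operations that build syntactic expectations. By the facts above and Theorem 3.1, we obtain a Riemann-suitable triple in which $\mathcal F$ consists of measurable functions and contains all syntactic expectations.

By (†), $\mathsf{wp}[\![C]\!](f)\le g$ holds if and only if $\underline{\mathsf{wp}}^n[\![C^n]\!](f)\le g$ holds for every $n$. For each $n$, the latter inequality is a sentence of real arithmetic that can be computed from the input, and so it is decidable. Hence the problem is in $\mathsf{coRE}$. The second half of (†) gives the same for $\mathsf{wlp}$.

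*Hardness* (cf. [7]). Non-halting of two-counter machines started with empty counters is $\mathsf{coRE}$-hard [12]. Such a machine can be written as a deterministic polynomial program $M$ that first initializes three variables, namely the two counters and the control location. The machine fails to halt if and only if $\mathsf{wp}[\![M]\!](1)\le0$, and also if and only if $1\le\mathsf{wlp}[\![M]\!](0)$. ∎
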